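\documentclass[11pt,a4paper]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption A}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\E{\mathbb E}\def\P{\mathbb P}
\def\1{\mathbf 1}\def\cZ{\mathcal Z}\def\cL{\mathcal L}\def\cS{\mathcal S}
\def\Po{P_{\mathrm{out}}}\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Reconstruction of $\alpha$-stable CARMA processes\\[2mm] from the periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle estimator is in general inconsistent for symmetric $\alpha$-stable CARMA processes sampled at low frequencies. We ask how much information its input, the periodogram, retains, and we find that it retains almost the entire sample. For every $\alpha\in(0,2)$ and $\eps>0$, the periodogram of $n$ observations determines these observations, up to a common sign, with a total squared error of at most $n^{3/2-1/\alpha+\eps}$. The CARMA parameters need not be known. For $\alpha<2/3$ the reconstruction is exact with probability tending to one, so that the periodogram is asymptotically sufficient. For $\alpha>2/3$ exact reconstruction is impossible and the exponent $3/2-1/\alpha$ is optimal. In particular, if the parameters can be estimated consistently at all, then they can be estimated consistently from the periodogram.
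\end{abstract}

\noindent\emph{AMS Subject Classification 2020:} Primary: 62M15, 62B15, 60G52. Secondary: 30C15, 94A12.

\smallskip\noindent\emph{Keywords:} asymptotic sufficiency, CARMA process, periodogram, phase retrieval, random polynomial, stable L\'evy process, Whittle estimator

\section{Introduction}

The periodogram was designed for processes with finite variance, and a basic question in the analysis of heavy-tailed time series is what it is worth without this assumption. For ARMA processes with stable noise, \cite{MGKA} showed that the Whittle estimator is consistent and converges faster than in the Gaussian case. Limit theorems for the integrated periodogram are due to \cite{KM} and \cite{CMS}. The picture changes when a continuous-time moving average is sampled. Its sample autocorrelations may have random limits (\citealp{RSX,Dr}), and \cite{FM} proved that the Whittle estimator is in general inconsistent for symmetric $\alpha$-stable continuous-time ARMA (CARMA) processes. They concluded that other methods are needed. One such method, due to \cite{LP}, replaces the periodogram by the empirical characteristic function.

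These results leave open whether the fault lies with the Whittle function or with the periodogram itself. There are good reasons to suspect the periodogram. It discards all Fourier phases, and second order methods cannot distinguish an iid sequence from an all-pass filtered one (\citealp{BDT}). Moreover, a typical vector in $\R^n$ shares its periodogram with exponentially many others.

We show that the periodogram of a stable CARMA process nevertheless loses almost nothing, and we determine how much it loses. Up to a common sign, the sample can be reconstructed with total squared error
\[
n^{3/2-1/\alpha+\eps}.
\]
The error per observation thus tends to zero for every $\alpha<2$. For $\alpha<2/3$ the sample is recovered exactly, and the periodogram is asymptotically as informative as the data. For $\alpha>2/3$ the exponent cannot be improved.

The exponent has a simple explanation. Vectors with the same periodogram arise by reflecting zeros of the polynomial $\sum_kY_kz^k$ in the unit circle. Reflecting a zero at a very small distance $t$ from the circle moves the sample by about $tn^{1/2+1/\alpha}$ in Euclidean norm. This cannot be noticed if the displacement is small, and it turns out that it can be noticed otherwise. About $n^2t$ zeros lie within distance $t$ of the circle, so about $n^{3/2-1/\alpha}$ of them remain undecided.

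Recovering a vector from its periodogram is the one-dimensional phase retrieval problem; see \cite{BP} for its ambiguities and \cite{BBE} for a survey. Uniqueness is known under rigid constraints, for instance for generic signals with vanishing entries and aperiodic support. \cite{JOH} prove this and recover random signals with $O(n^{1/2-\eps})$ non-zero entries. Our sample has a density on $\R^n$, so counting dimensions excludes nothing. To the best of our knowledge, no reconstruction rate and no threshold for exact recovery have been established for stationary stable processes.

Several ideas in the proof have precedents. Using a few large entries as references is the heavy-atom and superposition method of crystallography (\citealp{Bu}). Locating them from their differences is the turnpike step of \cite{JOH}. The fast convergence of Yule--Walker estimators under heavy tails goes back to \cite{DR}. Choosing a phase by a non-quadratic contrast is in the spirit of minimum entropy deconvolution (\citealp{Do}). For light-tailed coefficients, the zeros closest to the unit circle were studied by \cite{KS} and \cite{MS}. The main new ingredients are a lower bound for the distance created by reflecting an arbitrary set of zeros, and a matching upper bound for the distance that the contrast can overlook.

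Section~\ref{s2} introduces the model, and Section~\ref{s3} describes the vectors with a given periodogram. The main results are stated and proved in Section~\ref{s4}, and Section~\ref{s5} concludes. Auxiliary estimates for polynomials with stable coefficients are proved in the Appendix.

\subsection*{Notation}
Throughout, $\alpha\in(0,2)$ is fixed and
\[
\nu=n^{1/\alpha},\qquad \kappa=\tfrac32-\tfrac1\alpha,\qquad \ell=\log n,\qquad m=\lceil\ell^2\rceil .
\]
The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. We write \emph{whp} for ``with probability tending to one''. For families of random variables, $X\prec X'$ means that for every $\delta>0$, whp, $|X|\le n^\delta X'$ holds simultaneously for all members of the family. Likewise, $X=o(\ell)$ means that for every $\delta>0$, whp, $|X|\le\delta\ell$ for all members.

For a Laurent polynomial $V$ we write $[V]_h$ for the coefficient of $z^h$ and $\|V\|_q$ for the $q$-norm of the coefficients. Thus $\|\cdot\|_2$ is also the normalized $L^2$ norm on the unit circle. We put $V^-(z)=V(1/z)$ and $\cS(V)=\{\pm z^kV,\ \pm z^kV^-:k\in\Z\}$. Arcs of the circle are identified with intervals of frequencies, and $|J|$ is the length of the arc $J$.

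\section{Symmetric $\alpha$-stable CARMA processes}\label{s2}

Let $L$ be a two-sided L\'evy process with $\E e^{iuL_1}=e^{-|u|^\alpha}$, and fix $p\ge1$ and $\Delta>0$. For $\vartheta\in\Theta$ let $A=A(\vartheta)$ be the companion matrix of $a(z)=z^p+a_1z^{p-1}+\dots+a_p$, with last row $(-a_p,\dots,-a_1)$. Let $b=b(\vartheta)\in\R^p$ be the coefficient vector of $b(z)=b_0+\dots+b_{p-1}z^{p-1}$; it includes the scale of the noise. With $v(u)=e^{Au}e_p$, where $e_p$ is the $p$-th unit vector, the CARMA process sampled at distance $\Delta$ is
\[
Y_k=b^\top X_k,\qquad X_k=\int_{-\infty}^{k\Delta}v(k\Delta-s)\,dL_s,\qquad k\in\Z .
\]
The sample is $Y=(Y_0,\dots,Y_{n-1})$. We use the following part of the assumptions of \cite{FM}.

\begin{assumption}\leavevmode
\begin{itemize}
\item[(A1)] $\Theta$ is a compact subset of a Euclidean space, and $A(\cdot)$, $b(\cdot)$ are continuous.
\item[(A2)] The zeros of $a(z)$ have negative real parts and imaginary parts in $(-\pi/\Delta,\pi/\Delta)$.
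\item[(A3)] The polynomials $a(z)$ and $b(z)$ have no common zero.
\end{itemize}
\end{assumption}

In all proofs $\vartheta$ may vary with $n$ along a convergent sequence. By compactness, all statements which hold whp then hold uniformly on $\Theta$.

Put $\Phi=e^{A\Delta}$ and $\xi_j=X_j-\Phi X_{j-1}$. The $\xi_j$ are iid and symmetric $\alpha$-stable, $\|\Phi^i\|\le Ce^{-ci}$, and $Y_k=\sum_{i\ge0}b^\top\Phi^i\xi_{k-i}$. Since $e_p$ is a cyclic vector of $A$,
\begin{equation}\label{analytic}
\text{for }w\in\C^p\setminus\{0\}\text{ the function }w^\top v(u)\text{ has finitely many zeros in }[0,\Delta].
\end{equation}
Hence $\E e^{iw^\top\xi_0}\le e^{-c|w|^\alpha}$ for real $w$. For weights $w_0,\dots,w_{n-1}$ and $u_j=\sum_{k\ge j}w_k(\Phi^\top)^{k-j}b$ we have
\begin{equation}\label{weights}
\sum_kw_kY_k=\sum_{j<n}u_j^\top\xi_j,\qquad w_jb=u_j-\Phi^\top u_{j+1}.
\end{equation}

For $t\ge2$ we have $\P(|\xi_0|>t)\le Ct^{-\alpha}$ and therefore $\P(|\xi_0||\xi_1|>t)\le Ct^{-\alpha}\log t$. Truncation and Markov's inequality, with a union bound over dyadic $t$, give
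\begin{equation}\label{sizes}
\max_{|j|\le n}|\xi_j|\le\nu\ell\ \text{ whp},\qquad \sum_{|j|\le n}|\xi_j|\prec n+\nu,\qquad \sum_{|j|\le t}|\xi_j|^2\prec t^{2/\alpha}\quad(1\le t\le 2n).
\end{equation}
The truncated series $Y_k^\circ=\sum_{i\le m}b^\top\Phi^i\xi_{k-i}$ satisfies $\max_{0\le k<n}|Y_k-Y_k^\circ|\prec n^{-R}$ for every $R$. Given the $\xi_j$ up to sign, their signs are independent and fair. We always apply the inequalities of Hoeffding and Azuma to these signs.

Let $\phi(z)=\det(I-z\Phi)$. It has no zeros in the closed unit disc. Define
\[
Z_j(z)=\phi(z)\,b^\top(I-z\Phi)^{-1}\xi_j,\qquad U(z)=\sum_{j=0}^{n-1}z^jZ_j(z).
\]
By (A2), $A$ is a polynomial in $\Phi$. Together with (A3) this shows that $b^\top,b^\top\Phi,\dots,b^\top\Phi^{p-1}$ are linearly independent. So $\xi_j\mapsto Z_j$ is a linear bijection from $\R^p$ onto the real polynomials of degree less than $p$.

\section{The periodogram and the zeros of the sample polynomial}\label{s3}

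For $x\in\R^n$ put $P_x(z)=\sum_{k=0}^{n-1}x_kz^k$ and $P_x^*=z^{n-1}P_x^-$, and write $P=P_Y$. Summing the recursion for $X_k$ gives $\phi P=U+\phi\, b^\top(I-z\Phi)^{-1}\Phi(X_{-1}-z^nX_{n-1})$. Hence
\begin{equation}\label{boundary}
\|\phi P-U\|_1=O_\P(1).
\end{equation}
As in \cite{FM}, the periodogram is
\[
I_n(\omega_j)=\frac1{2\pi n}|P(e^{i\omega_j})|^2,\qquad \omega_j=\frac{\pi j}n,\quad -n<j\le n .
\]
Knowing it is the same as knowing $|P|$ on the circle, or the Laurent polynomial $r=PP^-$. The numbers $[r]_h/n$ are the sample autocovariances.

We call $x\in\R^n$ a \emph{solution} if it has the same periodogram as $Y$. Then $P_x/P$ is rational and has modulus one on the circle. Consequently
\[
P_x/P=B_2/B_1=P^*/P_x^*
\]
for finite Blaschke products $B_1,B_2$ without common zeros. These are products of a unimodular constant and of factors $(z-\zeta)/(1-\bar\zeta z)$ with $|\zeta|<1$. Counted with multiplicity, the zeros of $B_1$ are zeros of $P$, and those of $B_2$ are zeros of $P^*$. In particular, there are finitely many solutions. Let $\cZ(x)$ be the multiset of zeros of $B_1B_2$ and $N(x)$ its size. If $N(x)=0$, then $x=\pm Y$.

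Let $\Po$ be a polynomial without zeros in the open disc and with $|\Po|=|P|$ on the circle. Both $P/\Po$ and $P^*/\Po$ are Blaschke products. Let $\cZ$ be the multiset of all zeros of $PP^*$ in the closed disc. We measure the depth of a point, and how close it is to being a common zero of $P$ and $P^*$, by
\[
d(z)=\max\{1-|z|,\,1/n\},\qquad \eta(z)=d(z)^{1/\alpha}\big(|P(z)|+|P^*(z)|\big).
\]
For $s\in\{1/n,2/n,4/n,\dots\}$, $s\le1$, put $\cZ_s=\{\zeta\in\cZ:s\le d(\zeta)<2s\}$. The next result is proved in the Appendix.

\begin{proposition}\label{zeros}\leavevmode
\begin{itemize}
\item[(a)] Let $Q\in\{P,P^*\}$. Uniformly in $|z|\le1$, we have $|Q(w)|\prec d(z)^{-1/\alpha}$ for $|w-z|\le0.9\,d(z)$, and $Q$ has $o(\ell)$ zeros within distance $0.8\,d(z)$ of $z$. Hence each sector of angle $s$ contains $o(\ell)$ points of $\cZ_s$.
\item[(b)] $\int_J|P(e^{i\omega})|^2d\omega\succ\nu^2|J|$ for all arcs with $|J|\ge1/n$, and $|\Po(z)|\succ\nu$ for $|z|\le1-1/n$.
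\item[(c)] $\sum_{\zeta\in\cZ}d(\zeta)|H(\zeta)|^2\prec\|H\|_2^2$ for all polynomials $H$ of degree at most $4n$.
\item[(d)] For deterministic numbers $t_s>0$ we have $\#\{\zeta\in\cZ_s:\eta(\zeta)\le t_s\}\prec t_s/s$.
\end{itemize}
\end{proposition}

\section{Reconstruction of the sample from the periodogram}\label{s4}

The periodogram does not see the sign of $Y$. We therefore use the loss
\[
\operatorname{err}(x)=\min\{\|x-Y\|_2^2,\ \|x+Y\|_2^2\}.
\]

\begin{theorem}\label{upper}
Let Assumption A hold.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,2)$ and $\eps>0$ there are measurable functions $\widehat Y$ of the periodogram, constructed from $n,p,\alpha,\eps$ alone, such that
\[
\inf_{\vartheta\in\Theta}\P_\vartheta\big(\operatorname{err}(\widehat Y)\le n^{3/2-1/\alpha+\eps}\big)\longrightarrow1 .
\]
\item[(b)] If $\alpha<2/3$, they can be chosen such that $\inf_{\vartheta\in\Theta}\P_\vartheta(\widehat Y\in\{Y,-Y\})\to1$.
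\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
Let Assumption A hold and $\alpha\in(2/3,2)$. There is $c_0>0$ such that for every $\vartheta\in\Theta$, every $\eps>0$ and all measurable functions $\widetilde Y$ of the periodogram, which may depend on $\vartheta$,
\[
\liminf_{n\to\infty}\P_\vartheta\big(\operatorname{err}(\widetilde Y)\ge n^{3/2-1/\alpha-\eps}\big)\ge c_0 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption A hold.
\begin{itemize}
\item[(a)] For $\alpha<2/3$, the Le Cam distance between observing the sample and observing its periodogram tends to zero.
\item[(b)] Let $\alpha\in(0,2)$ and suppose that different parameters give different laws of $(Y_k)_{k\in\Z}$. Then there is a consistent estimator of $\vartheta$ which is a function of the periodogram.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Multiply $\widehat Y$ by an independent fair sign. As $Y$ is symmetric, the law of the result differs from that of $Y$ by at most $\P_\vartheta(\widehat Y\notin\{Y,-Y\})$ in total variation.

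(b) Enumerate the finite rational sequences as $w^{(1)},w^{(2)},\dots$, and let $T_i(x)$ be the average over $k$ of $\cos(\sum_jw^{(i)}_jx_{k+j})$. By ergodicity, $T_i(Y)$ converges to $t_i(\vartheta)=\E_\vartheta\cos(\sum_jw_j^{(i)}Y_j)$. The $t_i$ are continuous and separate the points of $\Theta$. Since $T_i$ is even and $\kappa<1$, for small $\eps$ we have $|T_i(\widehat Y)-T_i(Y)|\le C_i(\operatorname{err}(\widehat Y)/n)^{1/2}\to0$ in probability. By compactness, a minimizer of $\sum_i2^{-i}|T_i(\widehat Y)-t_i(\cdot)|$ is consistent.
\end{proof}

We prove Theorem~\ref{upper} in three stages. We first recover $U$ with a uniform error $n^\eps$, up to sign, shift and time reversal. We then show that a solution $x$ with large $N(x)$ is far from $Y$. Finally we select a solution whose squared distance from $Y$ cannot be much larger than $N(x)+n^{2-2/\alpha}$. From now on $0<\eps<\min\{1/10,\,1/\alpha-1/2\}$.

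\subsection{A preliminary reconstruction}

\begin{proposition}\label{coarse}
There are a polynomial $\widehat\phi$ of degree at most $p$ and a Laurent polynomial $\widehat U$, both functions of the periodogram, such that $\|\widehat\phi-\phi\|_1\prec1/\nu$ and, whp, $\|\widehat U-V\|_\infty\le n^\eps$ for some $V\in\cS(U)$.
\end{proposition}

\begin{proof}
Put $\delta=\eps/3$ and $\rho=UU^-=\sum_{j,k}z^{j-k}Z_jZ_k^-$, where $0\le j,k<n$.

\emph{Step 1: heavy pairs.} Call a pair $j\ne k$ \emph{heavy} if $|\xi_j||\xi_k|>\nu n^\delta$. This has probability at most $C\ell n^{-1-\alpha\delta}$. By \eqref{sizes}, whp both members of every heavy pair satisfy $|\xi|>n^\delta/\ell$.

The pairs with a given difference $h\neq0$ split into two classes of disjoint pairs. In each class the non-heavy terms are independent and symmetric. Their coefficients are bounded by $C\nu n^\delta$ and have total variance at most $Cn\ell(\nu n^\delta)^{2-\alpha}\le(\nu n^\delta)^2$. Bernstein's inequality gives, uniformly in $h\ne0$,
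\begin{equation}\label{light}
\Big\|\sum_{j-k=h,\ (j,k)\text{ not heavy}}Z_jZ_k^-\Big\|_\infty\prec\nu n^\delta .
\end{equation}
A class contains $M$ heavy pairs with probability at most $(C\ell n^{-\alpha\delta})^M$. So whp each difference has at most $C$ heavy pairs, and the differences $|h|\le3m$ have none. As this holds for every $\delta>0$, we get $[\rho]_h\prec\nu$ for $p\le h\le2m$.

\emph{Step 2: the autoregressive polynomial.} By \eqref{boundary}, $\|\phi\phi^-r-\rho\|_\infty\prec\nu$. The series $1/\phi^-$ contains only non-positive powers of $z$, with exponentially decreasing coefficients, and $\|\rho\|_\infty\prec\nu^2$. Hence $[\phi r]_h\prec\nu$ for $p\le h<2p$. Define $\widehat\phi$ by the extended Yule--Walker equations
\[
\widehat\phi(0)=1,\qquad[\widehat\phi\, r]_h=0\quad(p\le h<2p).
\]
Up to the order of the columns, their matrix is $([r]_{i+j})_{0\le i,j<p}$.

Theorem A.3 of \cite{FM} states that $\nu^{-2}[r]_h$ converges in distribution, jointly for finitely many $h\ge0$, to
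\[
\int_0^\Delta\sum_{j\ge0}g(u+j\Delta)\,g(u+(j+h)\Delta)\,dS_u=b^\top\Phi^hw,\qquad w=\int_0^\Delta\sum_{j\ge0}g(u+j\Delta)\Phi^jv(u)\,dS_u .
\]
Here $g=b^\top v$ and $S$ is an $\alpha/2$-stable subordinator. The same holds along $\vartheta_n\to\vartheta$: the kernels differ by $o(1)e^{-ct}$, so that $\|Y(\vartheta_n)-Y(\vartheta)\|_2=o_\P(\nu)$.

The matrix $(b^\top\Phi^{i+j}w)$ is singular only if $y^\top w=0$ for a left eigenvector $y$ of $\Phi$, and hence of $A$. There are finitely many such $y$ up to scaling. If $y^\top A=\lambda y^\top$, then
\[
y^\top w=y^\top e_p\int_0^\Delta e^{\lambda u}\,b^\top(I-e^{\lambda\Delta}\Phi)^{-1}v(u)\,dS_u .
\]
Here $y^\top e_p\neq0$ and the integrand is not the zero function, both by \eqref{analytic}. So $y^\top w\ne0$ almost surely, and the inverse of our matrix is $O_\P(\nu^{-2})$. This proves $\|\widehat\phi-\phi\|_1\prec1/\nu$. Consequently $\widehat\rho=\widehat\phi\,\widehat\phi^-r$ satisfies $\|\widehat\rho-\rho\|_\infty\prec\nu$.

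\emph{Step 3: large jumps.} Let $\cL=\{0\le j<n:|\xi_j|>\nu\ell^{-4}\}$. Each index belongs to $\cL$ with probability at most $C\ell^8/n$. By first moment bounds, whp $|\cL|\le\ell^9$ and
\begin{equation}\label{sidon}
|s_1+s_2+s_3-s_4-s_5-s_6|>\sqrt n\quad\text{for }s_i\in\cL,\text{ unless the two triples agree up to order.}
\end{equation}
Also, whp, for distinct $s,s'\in\cL$ no heavy pair other than $(s,s')$ has a difference within $2p$ of $s-s'$. Indeed, the expected number of such configurations with four distinct indices is at most $\ell^Cn^{-\alpha\delta}$. If exactly one index is shared, the remaining index has $O(1)$ possible positions and satisfies $|\xi|>n^\delta/\ell$, which gives the same bound. With Step 1 we obtain, whp:
\begin{itemize}
\item[(i)] $[\widehat\rho\,]_{s-s'+h}-[Z_sZ_{s'}^-]_h\prec\nu n^\delta$ for distinct $s,s'\in\cL$ and $|h|<p$.
\item[(ii)] If $|h|\ge p$ and $|[\widehat\rho\,]_h|\ge\nu^2\ell^{-2}/2$, then $|h-(s-s')|<p$ for some distinct $s,s'\in\cL$.
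\end{itemize}
For (ii), note that a heavy pair not contained in $\cL$ contributes at most $C\nu^2\ell^{-3}$.

Let $K\ge3$ be a constant, chosen in Step 4. A \emph{fit} consists of integers $t_1,\dots,t_K$ at mutual distances above $\sqrt n$ and real polynomials $Q_1,\dots,Q_K$ of degree less than $p$ such that
\[
\big|[\widehat\rho\,]_{t_i-t_j+h}-[Q_iQ_j^-]_h\big|\le\nu n^{2\delta}\qquad(i\ne j,\ |h|<p).
\]
We also require that the coefficients of the $Q_i/\nu$ are bounded by $\ell$, and that the following numbers have modulus at least $1/\ell$: the coefficients of $z^0$ and $z^{p-1}$ in each $Q_i/\nu$, the determinant of the coefficient vectors of any $p$ of the $Q_i/\nu$, and, if $p\geq2$, the resultant of $Q_1/\nu$ and $Q_2/\nu$.

Whp a fit exists. Let $t_i$ index the sampling interval which contains the $i$-th largest jump of $L$ in $(-\Delta,(n-1)\Delta]$, and put $Q_i=Z_{t_i}$. The times of these jumps are independent and uniform, and the remaining jumps contribute $O_\P(1)$ to $\xi_{t_i}$. So $(\xi_{t_i}/\nu)_{i\le K}$ converges in distribution to $(J_iv(u_i))_{i\le K}$, with $J_i\ne0$ and independent uniform $u_i\in[0,\Delta]$. Applying \eqref{analytic} to one $u_i$ at a time shows that in the limit the coefficients, determinants and resultant in question are almost surely non-zero. Now use (i).

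Take any fit. Statement (ii) applies to both lags $t_i-t_j\pm(p-1)$, and by \eqref{sidon} it yields the same pair $(s,s')$ for both. Hence $t_i-t_j=s-s'$. Write $t_i-t_1=s_i-s_i'$ for $i\ge2$. Since $t_i-t_j$ is again such a difference, \eqref{sidon} shows that any two of the pairs $(s_i,s_i')$ agree in exactly one coordinate. So they all agree in the same coordinate. After renaming, there are $t\in\Z$ and distinct $s_i\in\cL$ such that either $t_i=t+s_i$ for all $i$, or $t_i=t-s_i$ for all $i$. In the second case we replace $U$ by $z^{n+p-2}U^-$. This reverses the index set and each $Z_j$, and it preserves $\rho$ and all the events used in this proof. So we may assume that $t_i=t+s_i$.

In this paragraph, divide $Q_i$ and $Z_{s_i}$ by $\nu$ and write $\approx$ for equality up to $\ell^Cn^{2\delta}/\nu$. The norms of these polynomials lie between $\ell^{-C}$ and $\ell^C$, and in bounded degree the norm is multiplicative up to constants. By (i), $Q_iQ_j^-\approx Z_{s_i}Z_{s_j}^-$. Thus $Q_3^-(Q_1Z_{s_2}-Q_2Z_{s_1})\approx0$, and so $Q_1Z_{s_2}\approx Q_2Z_{s_1}$. Choose $\lambda$ such that $Z_{s_1}-\lambda Q_1$ has no term $z^{p-1}$. The corresponding term of $Z_{s_2}-\lambda Q_2$ is then $\approx0$. Inverting the Sylvester matrix of $Q_1,Q_2$ gives $Z_{s_i}\approx\lambda Q_i$ for $i=1,2$. It follows that $\lambda^2\approx1$. After changing the sign of $U$ if necessary, the relations with $j=1$ give $Z_{s_i}\approx Q_i$ for all $i$.

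\emph{Step 4: medians.} We have
\[
z^s\rho=UZ_s^-+E_s,\qquad E_s=\sum_{j}\sum_{k\ne s}z^{s+j-k}Z_jZ_k^- .
\]
Call $s\in\cL$ \emph{bad for} $h$ if $|s-h|<p$, or if there is a heavy pair $(j,k)$ with $k\ne s$ and $|s+j-k-h|<p$. Otherwise $[E_s]_h\prec\nu n^\delta$ by \eqref{light}. We claim that whp no $h$ has more than $K_0$ bad elements, where $K_0$ depends only on $\alpha$ and $\delta$.

Condition on $\cL$ and $(\xi_s)_{s\in\cL}$, assuming \eqref{sidon}, $|\cL|\le\ell^9$ and $|\xi_s|\le\nu\ell$. The other $|\xi_j|$ remain independent and become stochastically smaller. Fix $h$. At most one $s$ has $|s-h|<p$. For every other bad $s$ choose a heavy pair as in the definition, and regard it as an edge of a graph. Each edge is chosen at most twice. By \eqref{sidon}, at most two edges lie inside $\cL$, and a vertex outside $\cL$ has at most three neighbours in $\cL$. Hence, if there are sufficiently many bad elements in terms of $M$, the graph contains either $M$ disjoint edges none of which lies inside $\cL$, or a vertex with $M$ neighbours outside $\cL$. The differences along edges belong to a fixed set of size $C\ell^9$. So both configurations have probability at most $n(\ell^Cn^{-\alpha\delta})^M$. Taking $M>3/(\alpha\delta)$ and summing over the $O(n)$ relevant values of $h$ proves the claim.

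Put $K=p(2K_0+1)$, choose a fit, and split its indices into groups of size $p$. In each group there are real weights $w_i$ with $\sum w_iQ_i=1$ and $|w_i|\le\ell^C/\nu$. By Step 3 and $\|U\|_\infty\prec\nu$,
\[
\Big\|\sum w_iz^{t_i}\widehat\rho-z^t\Big(U+\sum w_iE_{s_i}\Big)\Big\|_\infty\prec n^{2\delta}.
\]
Let $\widehat U$ be the coefficientwise median of the $2K_0+1$ polynomials $\sum w_iz^{t_i}\widehat\rho$. For each coefficient a majority of the groups has no bad element. Hence $\|\widehat U-z^tU\|_\infty\prec n^{2\delta}$. Fits are defined by semialgebraic conditions, so the choice can be made measurably. Whenever a quantity is undefined we set it to zero.
\end{proof}

\subsection{The effect of reflecting zeros}

\begin{proposition}\label{flip}
Fix $\lambda>0$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] Uniformly over all solutions $x$, $\ N(x)\prec n^{\kappa+\lambda/2}+n^{-\lambda}\|x-Y\|_2^2$.
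\item[(b)] Whp the following holds. If $x$ is a solution, $V\in\cS(\phi P)$ and $\|\phi P_x-V\|_2\le\nu n^{-\gamma}$, then $V=\pm\phi P$.
\end{itemize}
\end{proposition}

\begin{proof}
The difficulty is that the effects of different reflections might cancel. We measure their interaction by
\[
\mathcal K(\zeta,\zeta')=\frac{d(\zeta)d(\zeta')}{(|\zeta-\zeta'|+d(\zeta)+d(\zeta'))^2},\qquad u_x(\zeta)=\sum_{\zeta'\in\cZ(x)}\mathcal K(\zeta,\zeta').
\]
Summing over sectors of angle $s$ and using Proposition~\ref{zeros}(a), we get
\begin{equation}\label{schur}
\sum_{\zeta\in\cZ_s}\mathcal K(\zeta,\zeta')\le o(\ell)\min\{1,d(\zeta')/s\}.
\end{equation}

Let $G=\pm z^k$ or $G=\pm z^k\phi/(z^p\phi^-)$, with $|k|\le2n$. Write $G=G_1/G_2$ with coprime Blaschke products. Their zeros are the origin, with multiplicity $|k|$, and in the second case the eigenvalues of $\Phi$. We first show that
\begin{equation}\label{key}
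\sum_{\zeta\in\cZ(x)}\nu^2d(\zeta)\,\eta(\zeta)^2\,|G_1G_2(\zeta)|^2\,e^{-Cu_x(\zeta)}\prec\|P_x-GP\|_2^2 .
\end{equation}
Put $H=\Po(G_2B_2-G_1B_1)$. Then $\|H\|_2=\|P_x-GP\|_2$. Since $\Po B_1$ and $\Po B_2$ are polynomials of degree less than $n$, Proposition~\ref{zeros}(c) applies to $\phi H$. It is thus enough to prove
\[
|\Po B_2(\zeta)|\succ\nu\,\eta(\zeta)e^{-Cu_x(\zeta)}
\]
at the zeros $\zeta$ of $B_1$; the zeros of $B_2$ are treated symmetrically.

If $d(\zeta)=1/n$, then $|\Po B_2(\zeta)|\ge|P^*(\zeta)|=\nu\eta(\zeta)$. Otherwise $d=d(\zeta)=1-|\zeta|$ and $|\Po(\zeta)|\succ\nu$. A zero $\zeta'$ of $B_2$ contributes to $|B_2(\zeta)|$ a factor $\varrho$ with
\[
\varrho=\frac{|\zeta-\zeta'|}{|1-\bar\zeta'\zeta|}\ge\frac{|\zeta-\zeta'|}{2d+|\zeta-\zeta'|},\qquad 1-\varrho^2=\frac{(1-|\zeta|^2)(1-|\zeta'|^2)}{|1-\bar\zeta'\zeta|^2}\le C\mathcal K(\zeta,\zeta').
\]
So the zeros with $|\zeta-\zeta'|\ge d/4$ contribute at least $e^{-Cu_x(\zeta)}$. The others contribute at least $\prod|\zeta-\zeta'|/(3d)$, where the product runs over all $j=o(\ell)$ zeros of $P^*$ within $d/4$ of $\zeta$. Divide $P^*$ by these linear factors and apply the maximum principle on $|w-\zeta|\le d/2$. This bounds the product below by $12^{-j}|P^*(\zeta)|/\max_{|w-\zeta|\le d/2}|P^*(w)|\succ\eta(\zeta)$, and \eqref{key} follows.

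(a) By the symmetry of $\mathcal K$ and \eqref{schur},
\[
\sum_{\zeta\in\cZ(x)}u_x(\zeta)\le2\sum_{\zeta'\in\cZ(x)}\ \sum_{\zeta\in\cZ:\,d(\zeta)\ge d(\zeta')}\mathcal K(\zeta,\zeta')\le o(\ell)N(x).
\]
Hence $u_x(\zeta)=o(\ell)$ for at least half of the points of $\cZ(x)$. By \eqref{key} with $G=1$, the number of these with $\nu^2d(\zeta)\eta(\zeta)^2>n^\lambda$ is $\prec n^{-\lambda}\|x-Y\|_2^2$. By Proposition~\ref{zeros}(d), the number of the others is $\prec\sum_sn^{\lambda/2}\nu^{-1}s^{-3/2}\le Cn^{\kappa+\lambda/2}$.

(b) Since $\|\phi P\|_2\succ\nu$, the supports of $V$ and $\phi P_x$ overlap. If $V$ involves a time reversal, substitute $1/z$ for $z$ and replace $x$ by its reversal, which is also a solution. In both cases we obtain $\|H\|_2=\|P_x-GP\|_2\le C\nu n^{-\gamma}$ with $G$ as above. We have to show that $G$ is constant.

Let $\mathcal F$ consist of $0$ and the eigenvalues of $\Phi$. At these points $\Re P$ and $\Re P^*$ have bounded densities by Lemma~\ref{smallball}, and the derivatives of $P$ and $P^*$ are $O_\P(1)$ on compact subsets of the open disc. Discarding an event of arbitrarily small probability, we may assume $\dist(\cZ,\mathcal F)\ge c$.

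Put $\beta=1-\gamma/4$ and $\mu=\sum_{\zeta\in\cZ(x)}d(\zeta)^\beta$. By \eqref{schur}, $\sum_{\zeta\in\cZ(x)}d(\zeta)^\beta u_x(\zeta)\le o(\ell)\mu$. So the points with $u_x(\zeta)=o(\ell)$ carry at least half of $\mu$. We split them into three classes.
\begin{itemize}
\item Points with $\eta(\zeta)\le n^{-\gamma/2}$ contribute $\prec n^{-\gamma/4}$, by Proposition~\ref{zeros}(d).
\item Further points with $|G_1G_2(\zeta)|\ge n^{-\gamma/4}$ satisfy $\sum d(\zeta)\prec n^{-\gamma/2}$ by \eqref{key}. They contribute $\prec n^{-\gamma/4}$ as well.
\item The remaining points satisfy $|\zeta|^{|k|}\le Cn^{-\gamma/4}$ and $|\zeta|\geq c$. Hence $|k|\,d(\zeta)\ge c_1\ell$ for a constant $c_1>0$.
\end{itemize}
Since $|\cZ_s|\le o(\ell)/s$, it follows that
\begin{equation}\label{mass}
\mu\le n^{-\gamma/5}+o(\ell)\,(|k|/\ell)^{1-\beta}\,\1_{\{|k|\ge c_1\ell\}} .
\end{equation}

Suppose that $|k|\ge c_1\ell$, and consider the circle $|z|=1-t$ with $t=\min\{1/2,\ell/|k|\}\ge1/n$. By Jensen's formula and \eqref{mass}, the mean of $-\log|B_i|$ on it is at most
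\[
2\sum_{\zeta\in\cZ(x)}\min\{t,d(\zeta)\}\le2t^{1-\beta}\mu=o(\ell).
\]
So the function $G_iB_i$ for which $G_i(0)\neq0$ has $L^2$ norm $\succ1$ on this circle. The other one is bounded there by $(1-t)^{|k|}\le n^{-c}$. But their difference is $H/\Po$, which has norm $\prec n^{-\gamma}$ there. This is a contradiction.

Hence $\mu\le n^{-\gamma/5}$, and so $|B_1|,|B_2|\to1$ on $\mathcal F$. If $G$ is not constant, there is $z\in\mathcal F$ at which one $G_i$ vanishes and the other has modulus at least $c$: take $z=0$ if $k\ne0$, and an eigenvalue of $\Phi$ otherwise. Then $|H(z)|\succ\nu$, which contradicts $|H(z)|\le C\|H\|_2$.
\end{proof}

\subsection{Selection of a solution}

Put $\Lambda=n^{2\eps}$ and define the contrast and the set of admissible solutions by
\begin{gather*}
M_n(x)=\sum_{k=0}^{n-1}\cos(x_k/\Lambda),\\
\mathcal A=\big\{x\text{ solution}:\ \|\widehat\phi P_x-V\|_\infty\le2n^\eps\text{ for some }V\in\cS(\widehat U)\big\}.
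\end{gather*}
The reconstruction $\widehat Y$ is the lexicographically first maximizer of $M_n$ on $\mathcal A$.

\begin{proposition}\label{select}
Fix $C_1>0$. Uniformly over all solutions $x$ with $N(x)\ge1$, $\|x-Y\|_\infty\le C_1n^\eps$ and $M_n(x)\ge M_n(Y)$,
\[
\|x-Y\|_2^2\prec n^{6\eps}\big(N(x)+n^2/\nu^2\big).
\]
\end{proposition}

\begin{proof}
Put $D=Y-x$, $E=\|D\|_2+1$, $N=N(x)$, $\psi_k=\sin(Y_k/\Lambda)$ and $T=\{k:|Y_k|>\Lambda/2\}$. Since $\|D\|_\infty/\Lambda\to0$, Taylor's formula gives
\begin{equation}\label{taylor}
0\le\Lambda^2\big(M_n(x)-M_n(Y)\big)\le\Lambda\sum_k\psi_kD_k-\tfrac14\|D\|_2^2+\tfrac34\|D\1_T\|_2^2 .
\end{equation}
We bound the first and the last term, using that $P_D=Pq$ with $q=1-B_2/B_1$.

\emph{Step 1: a partition of the circle.} Call an arc $I$ \emph{regular} if
\[
\dist(\zeta,I)\ge n^\eps|I|\ \text{ for all }\zeta\in\cZ(x)\qquad\text{and}\qquad\sum_{\zeta\in\cZ(x)}\frac{(1-|\zeta|)|I|}{\dist(\zeta,I)^2}\le n^{-\eps}.
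\]
Bisect the circle repeatedly, and stop at an arc when it is regular or has length at most $\ell/n$. Call the final arcs which are not regular \emph{short}. In each generation at most $CNn^\eps$ arcs violate the first condition. Over the other arcs the sums in the second condition add up to at most $CN$, because the Poisson kernel has bounded integral. So the partition has at most $C\ell Nn^\eps$ arcs.

For $f(z)=(z-\zeta)/(1-\bar\zeta z)$ we have
\[
|f(z)|^{\pm2}\le1+\frac{(1-|\zeta|^2)\,\big|1-|z|^2\big|}{\min\{|z-\zeta|,|1-\bar\zeta z|\}^2}.
\]
Hence $|q|\le C$ within distance $n^\eps|I|/4$ of the midpoint of a regular arc $I$. By Cauchy's estimates there is a polynomial $q_I(\omega)$, of degree bounded in terms of $\eps$ and $\alpha$, with $|q-q_I|\le(n\nu)^{-2}$ on $I$. Let $\bar q_I=\max_I|q_I|$. Then $|q_I'|\le C\bar q_I/|I|$ on $I$, so $|q_I|\ge\bar q_I/2$ on a subarc of length $c|I|\ge1/n$. Proposition~\ref{zeros}(b) gives
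\begin{equation}\label{energy}
\sum_{I\text{ regular}}\nu^2|I|\,\bar q_I^{\,2}\prec\sum_{I\text{ regular}}\int_I|Pq_I|^2\prec E^2 .
\end{equation}

\emph{Step 2: the linear term.} We have $2\pi\sum_k\psi_kD_k=\int Pq\,\overline{P_\psi}\,d\omega$, and we apply Lemma~\ref{cross}. The short arcs have total length $\prec Nn^{\eps-1}$, so they contribute $\prec(Nn^\eps)^{1/2}E$. On a regular arc, integration by parts gives $\int_IPq_I\overline{P_\psi}\prec(\nu|I|^{1/2}+n|I|)\bar q_I$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{linear}
\sum_k\psi_kD_k\prec\big((Nn^\eps)^{1/2}+n/\nu\big)E .
\end{equation}

\emph{Step 3: the large observations.} We approximate $D$ by an element of a small deterministic set. Let $P^{(0)}=\phi^{-1}\sum z^jZ_j$, where the sum runs over the $0\le j<n$ with $|\xi_j|>\nu n^{-\eps}$. Whp there are at most $n^{2\eps}$ of these. The sum of $|\xi_j|^2$ over the other $j$ has expectation at most $C\nu^2n^{-\eps(2-\alpha)}$. So \eqref{boundary} and Hoeffding's inequality on a fine grid give $|P-P^{(0)}|\prec\nu n^{-\eps(1-\alpha/2)}$ on the circle.

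Define a function on the circle as $P^{(0)}q_I$ on each regular arc, and as the Taylor polynomial of degree $m$ of $P_D(e^{i\omega})$ at the midpoint on each short arc. On a short arc the remainder is at most $\|D\|_1\ell^{m+1}/(m+1)!$, which is negligible. By \eqref{energy}, the function is therefore within $o(1)E$ of $P_D$ in $L^2$. It is determined by the partition, by at most $n^{2\eps}$ indices $j$, and by at most $C(\ell^3Nn^\eps+n^{2\eps})$ real coefficients. These are bounded by a power of $n$ once each arc is rescaled to unit length. Round them to a polynomially fine grid, take the real parts of the Fourier coefficients with indices $0,\dots,n-1$, and clip these to $[-C_1n^\eps,C_1n^\eps]$. We obtain a vector $D'$ with $\|D-D'\|_2\le o(1)E$. It lies in a deterministic set $\mathcal D_N$ with $\log|\mathcal D_N|\le Nn^{3\eps}$.

Whp $T$ is covered by the intervals $[j,j+m]$ with $|\xi_j|>c\Lambda$. Then
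\[
\|D'\1_T\|_2^2\le W:=\sum_jw_j\1_{\{|\xi_j|>c\Lambda\}},\qquad w_j=\sum_{k=j}^{j+m}(D_k')^2\le n^{3\eps}.
\]
For fixed $D'$ we have $\E W\le Cm\Lambda^{-\alpha}\|D'\|_2^2=o(1)\|D'\|_2^2$ and $\E\exp(n^{-3\eps}W)\le\exp(2n^{-3\eps}\E W)$. Hence $W>2\E W+2Nn^{6\eps}$ has probability at most $\exp(-2Nn^{3\eps})$. A union bound over $\mathcal D_N$ and over $N\ge1$ shows that whp
\[
\|D\1_T\|_2^2\le o(1)E^2+4Nn^{6\eps}.
\]
Inserting this and \eqref{linear} into \eqref{taylor} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Every solution has $\|x\|_\infty\le\|Y\|_2\prec\nu$, so that $\|(\widehat\phi-\phi)P_x\|_\infty\prec1$. By Proposition~\ref{coarse} and \eqref{boundary}, whp $Y\in\mathcal A$, and each $x\in\mathcal A$ satisfies $\|\phi P_x-V\|_\infty\le4n^\eps$ for some $V\in\cS(\phi P)$. Then $\|\phi P_x-V\|_2\le Cn^{1/2+\eps}\le\nu n^{-\gamma}$ for some $\gamma>0$. Proposition~\ref{flip}(b) gives $V=\pm\phi P$. As $1/\phi$ has summable coefficients, one of the vectors $x=\pm\widehat Y$ satisfies $\|x-Y\|_\infty\le Cn^\eps$. It also satisfies $M_n(x)\ge M_n(Y)$.

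If $N=N(x)=0$, then $\widehat Y=\pm Y$. Otherwise Proposition~\ref{select} and Proposition~\ref{flip}(a) with $\lambda=8\eps$ give
\[
N\prec n^{\kappa+4\eps}+n^{-2\eps}\big(N+n^2/\nu^2\big).
\]
Since $n^2/\nu^2\le n^\kappa$, we get $N\prec n^{\kappa+4\eps}$ and then $\operatorname{err}(\widehat Y)\prec n^{\kappa+10\eps}$. As $\eps$ is arbitrarily small, this proves (a). If $\alpha<2/3$, choose $\eps$ with $\kappa+4\eps<0$. Then whp the integer $N$ is zero, which proves (b).
\end{proof}

\subsection{Optimality of the exponent}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\delta>0$ be small in terms of $\alpha$, and put
\[
\tau=n^{1/2-3\delta}/\nu,\qquad d_0=\tau n^{2\delta-1}=n^{-1/2-\delta}/\nu,\qquad M=\tau n^{1-2\delta}=n^{\kappa-5\delta}.
\]
The polynomial $R=PP^*$ is a function of the periodogram, and so is the set
\[
\Gamma=\big\{\zeta:\ R(\zeta)=0,\ \ 1-d_0\le|\zeta|<1,\ \ \tfrac1{200}\le\arg\zeta\le1,\ \ |R'(\zeta)|\ge\nu^2\tau n^{1-4\delta}\big\}.
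\]
At each $\zeta\in\Gamma$ exactly one of $P$ and $P^*$ vanishes. We show that $\Gamma$ is large and that the periodogram does not tell us which one vanishes. We write $L$ as a Brownian motion subordinated by an $\alpha/2$-stable subordinator $S$. Given $S$, the sample is centred Gaussian with some covariance matrix $\Sigma$.

\emph{Step 1: $|\Gamma|\ge M$ with probability at least $c_0-o(1)$.} Let $\omega\ne\omega'$ lie in $\Omega=[1/100,1/50]$. For $0<\beta\le1/50$ and small $c$, at most a fifth of the integers $1\le h\le n/8$ satisfy $|\sin h\beta|\le c\min\{1,n\beta\}$. Choose an $h$ which avoids this inequality for the four values $\beta=\omega,\omega',|\omega\pm\omega'|/2$. The Vandermonde determinant of $e^{\pm ih\omega},e^{\pm ih\omega'}$ then has modulus at least $c\min\{1,n|\omega-\omega'|\}^2$. Lemma~\ref{smallball} with the tuples $(k,k+h,k+2h,k+3h)$ shows that the density of $(P(e^{i\omega}),P(e^{i\omega'}))/\nu$ is at most $C\min\{1,n|\omega-\omega'|\}^{-2}$. Letting $\omega'\to\omega$, we see that $(P/\nu,P'/(n\nu))$ at $e^{i\omega}$ has a bounded density. So has $P(e^{i\omega})/\nu$, by the same lemma with the pairs $(k,k+1)$.

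Let $\mu$ be the Lebesgue measure of $\{\omega\in\Omega:|P(e^{i\omega})|\le\tau\nu\}$. The variables $P(e^{i\omega})/\nu$ are tight. They are mixtures of centred Gaussians, so by Anderson's inequality no disc of radius $\tau$ has larger probability than the centred one. Hence $\E\mu\ge c\tau^2$. The density bounds give $\E\mu^2\le C(\tau^4+\tau^3/n)\le C\tau^4$. By the Paley--Zygmund inequality, $\mu\ge c\tau^2$ with probability at least $c_0$, where $c_0$ does not depend on $\delta$.

The part of this set where $|P'|\le\nu n^{1-\delta}$ has expected measure at most $C\tau^2n^{-2\delta}$. Near the circle, $|P''|\prec n^2\nu$. For every remaining $\omega$, Rouch\'e's theorem therefore gives a zero of $P$ within $2\tau n^{\delta-1}$ of $e^{i\omega}$, at which $|P'|\ge\nu n^{1-\delta}/2$. This yields at least $c\tau n^{1-\delta}$ zeros. Replace each such zero $\zeta$ outside the disc by the zero $1/\bar\zeta$ of $P^*$. By Proposition~\ref{zeros}(d), only $\prec\tau n^{1-2\delta}$ of the resulting points have $\eta\le\tau n^{-2\delta}$. All others belong to $\Gamma$.

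\emph{Step 2: one reflection almost preserves the law.} Choose $u_1,\dots,u_p\in(0,\Delta)$ such that the $v(u_i)$ form a basis. The smallest eigenvalue of $\operatorname{Cov}(\xi_j\mid S)$ is at least $c$ times the smallest of $p$ increments of $S$ over intervals of a fixed small length. Such an increment is at most $y$ with probability at most $C\exp(-cy^{-\alpha/2})$. By \eqref{weights}, whp all eigenvalues of $\Sigma$ are thus at least $n^{-\delta/4}$. We condition on such an $S$. Since $\Sigma^{-1}Y$ is Gaussian with covariance matrix $\Sigma^{-1}$, and by Proposition~\ref{zeros}(a), whp
\begin{equation}\label{good}
\max_{|z|=1}|P_{\Sigma^{-1}Y}(z)|\le n^{1/2+\delta/4},\qquad\max_{|z|=1}|P(z)|\le\nu n^{\delta/4}.
\end{equation}
Under \eqref{good}, $|P^{(j)}|\le Cn^{j+\delta/4}\nu$ for $j\le2$ and $|z|\le1+1/n$, and likewise for $P^*$.

Let $\zeta=\varrho e^{i\theta}\in\Gamma$, and suppose $P(\zeta)=0$; otherwise exchange $P$ and $P^*$. We have $R'(\zeta)=P'(\zeta)P^*(\zeta)$ and $|P^*(\zeta)|\le|P(1/\bar\zeta)|\le Cd_0n^{1+\delta/4}\nu$. Hence
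\begin{equation}\label{both}
|P'(\zeta)|\ge\nu n^{1-7\delta},\qquad|P^*(\zeta)|\ge\nu\tau n^{-5\delta}.
\end{equation}
Write $P=(z-\zeta)(z-\bar\zeta)F$. The \emph{reflection at $\zeta$} replaces $P$ by $(1-\zeta z)(1-\bar\zeta z)F$, which has the same periodogram. It is an involution.

The map $(F,\varrho,\theta)\mapsto P$ has Jacobian $4\varrho^2\sin\theta\,|F(\zeta)|^2$ in absolute value, the last factor being a resultant. In these coordinates the reflection is $(F,\varrho,\theta)\mapsto(\varrho^2F,1/\varrho,\theta)$. Its Jacobian on $\R^n$ is therefore $\varrho^{2n+O(1)}|F(1/\bar\zeta)/F(\zeta)|^2$. By \eqref{both} this is $1+O(d_0n^{1+8\delta})=1+o(1)$.

The reflection moves $Y$ to $Y-D$, where $P_D=(1-\varrho^2)(z^2-1)F$. On the circle we have $|F(z)|\le C\nu n^{\delta/4}\min\{n,1/\dist(z,\{\zeta,\bar\zeta\})\}$. Thus $\|D\|_2\le Cn^{-3\delta/4}$ and $\int|P_D|\,d\omega\le C\ell n^{-1/2-3\delta/4}$. By \eqref{good}, the logarithm of the Gaussian density changes by
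\[
D^\top\Sigma^{-1}Y-\tfrac12D^\top\Sigma^{-1}D=o(1).
\]

\emph{Step 3: counting wrong decisions.} Let $Q=P_{\widetilde Y}$. At $\zeta\in\Gamma$ we guess that $P$ vanishes if $|Q(\zeta)|<|Q^*(\zeta)|$, and that $P^*$ vanishes otherwise. The reflection at $\zeta$ changes neither $\Gamma$ nor $Q$. So it turns a right guess at $\zeta$ into a wrong one and does not affect the other points.

Let $\mathcal B$ be the set of samples which satisfy \eqref{good} and $|\Gamma|\ge M$ and have at most $Mn^{-\delta}$ wrong guesses. Each of them can be reflected at $M/2$ or more correctly guessed points. Each image has at most $Mn^{-\delta}+1$ wrong guesses, so it arises in at most that many ways. By Step 2 and the change of variables formula,
\[
(1-o(1))\tfrac M2\,\P(Y\in\mathcal B\mid S)\le Mn^{-\delta}+1 .
\]
Hence there are more than $Mn^{-\delta}$ wrong guesses with probability at least $c_0-o(1)$.

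Let $H=P\mp Q$. At a wrong guess with $P(\zeta)=0$ we have
\[
|P^*(\zeta)|\le|H^*(\zeta)|+|Q^*(\zeta)|\le|H^*(\zeta)|+|H(\zeta)|,
\]
and symmetrically if $P^*(\zeta)=0$. Proposition~\ref{zeros}(c) and \eqref{both} now give, for both signs,
\[
\|H\|_2^2\succ Mn^{-\delta}\cdot n^{-1}\nu^2\tau^2n^{-10\delta}=n^{\kappa-22\delta}.
\]
It remains to take $\delta<\eps/22$.
\end{proof}

\section{Conclusion}\label{s5}

The inconsistency found by \cite{FM} is a property of the Whittle function and not of the periodogram. The Whittle function effectively uses only the sample autocovariances at small lags, which are dominated by a few large jumps. At large lags the same jumps act as references against which all other observations are recorded. What the periodogram does not record is the side of the unit circle on which about $n^{3/2-1/\alpha}$ zeros lie, and for $\alpha<2/3$ there are no such zeros.

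Three questions are not settled here. We have not decided whether exact recovery is possible at $\alpha=2/3$. Theorem~\ref{lower} concerns the sample and not the parameters, so the periodogram may still be asymptotically sufficient for $\alpha\ge2/3$. Finally, our results concern information and not computing time, since $\widehat Y$ is defined by a search over a set that may be very large.

\appendix
\section{Polynomials with symmetric $\alpha$-stable CARMA coefficients}

\begin{lemma}\label{smallball}
For $w\in\R^n$ we have $\E\exp(i\sum_kw_kY_k)\le\exp(-c\sum_k|w_k|^\alpha)$. If $v_0,\dots,v_{n-1}\in\R^e$ contain $q$ disjoint $e$-tuples whose determinants have modulus at least $V$, then $\sum_kY_kv_k$ has a density bounded by $Cq^{-e/\alpha}/V$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{weights}, because $|w_j|^\alpha\le C(|u_j|^\alpha+|u_{j+1}|^\alpha)$. By Fourier inversion and H\"older's inequality, the density is at most
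\[
\prod_{\text{tuples }\mathcal T}\Big(\int_{\R^e}\exp\Big(-cq\sum_{k\in\mathcal T}|y^\top v_k|^\alpha\Big)dy\Big)^{1/q}\le Cq^{-e/\alpha}/V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{zeros}]
(a), (b). The sum $\sum_{0\le k<t}Y_k^\circ e^{ik\omega}$ is a linear combination of $\xi_{-m},\dots,\xi_{t-1}$ with bounded coefficients. Hoeffding's inequality on a fine grid of frequencies and \eqref{sizes} give $\sum_{0\le k<t}Y_ke^{ik\omega}\prec t^{1/\alpha}$, uniformly in $t\le n$ and $\omega$. The same holds for partial sums from the other end of the sample. Summation by parts gives $|Q(w)|\prec d(w)^{-1/\alpha}$ for $|w|\le1+1/n$. This is the upper bound in (a).

Next we show that, uniformly in $|z|\le1$ and with $d=d(z)$,
\begin{equation}\label{below}
\max_{|w-z|\le2d/3}|Q(w)|\succ d^{-1/\alpha}.
\end{equation}
Fix an integer $e$ and distinct $s_1,\dots,s_{2e}\in[1/3,2/3]$. With $\theta=\arg z$, the points $w_j=\exp(i\theta)(1-s_jd)$ lie in the disc in \eqref{below}. For $y\in\R^{2e}$ put $f_y(k)=\sum_jy_j(1-s_jd)^k$. Then $|f_y(k)|\le C|y|$ and $\sum_{k<n}f_y(k)^2\ge c|y|^2/d$. For small $d$ the latter follows from a Riemann sum for $\int_0^1(\sum_jy_j\exp(-s_jt))^2dt$, and otherwise from a Vandermonde determinant.

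This quadratic form is the sum of $\sum_k\cos^2(k\theta)f_y(k)^2$ and $\sum_k\sin^2(k\theta)f_y(k)^2$. By simultaneous diagonalization, one of the two, say the first, is at least half of the sum on a subspace of dimension $e$. On this subspace $\sum_k|\cos(k\theta)f_y(k)|^\alpha\ge c|y|^\alpha/d$. By Lemma~\ref{smallball}, the projection of $d^{1/\alpha}(\Re Q(w_j))_j$ onto it has a bounded density. So $\max_j|Q(w_j)|\le n^{-\delta}d^{-1/\alpha}$ has probability at most $Cn^{-\delta e}$. Since $|Q'|\prec n\nu$, it suffices to consider a grid of values $(\theta,d)$ whose size is a power of $n$ not depending on $e$. Taking $e$ large proves \eqref{below}.

On the disc of radius $0.9d$ around $z$, the function $\log(\max|Q|/|Q(w)|)$ is the sum of a non-negative harmonic function and of the Green functions with poles at the zeros of $Q$. By \eqref{below} it is $o(\ell)$ at some point within $2d/3$ of $z$. Hence there are $o(\ell)$ zeros $\zeta$ within $0.8d$ of $z$, which completes (a). By Harnack's inequality, the function is at most $o(\ell)+\sum_\zeta\log(2d/|w-\zeta|)$ for $|w-z|\le0.7d$, where the sum runs over these zeros. Consequently $|\log(|P|/\nu)|$ has mean $o(\ell)$ on every arc of length $1/n$. Jensen's inequality gives the first part of (b). The second part follows because $\log|\Po|$ is the Poisson integral of $\log|P|$, and for $|z|\le1-1/n$ the Poisson kernel varies by a bounded factor on such arcs.

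(c) Apply the sub-mean value inequality on the discs of radius $d(\zeta)/4$ around the points $\zeta\in\cZ$. By (a), each point of the plane lies in $o(\ell)$ of them. So the sum is at most
\[
o(\ell)\int_{|z|\le1+1/n}|H(z)|^2\,d(z)^{-1}\,d\mathrm{Area}(z)\le o(\ell)\,\ell\,\|H\|_2^2 .
\]

(d) For $|z|<1$ put $d=d(z)$, $\sigma_1=\min\{1,|\Im z|/d\}$, $\sigma_2=\min\{1,n(1-|z|)\}$ and $\sigma=\max\{\sigma_1,\sigma_2\}$. We claim that
\begin{equation}\label{density}
(P(z),P^*(z))\in\R^4\ \text{ has a density bounded by }\ Cd^{4/\alpha}(\sigma_1\sigma_2\sigma)^{-2}.
\end{equation}
We apply Lemma~\ref{smallball} to $v_k=(z^k,z^{n-1-k})\in\R^4$. Let $\theta=\arg z$. For every integer $h_0\ge1$ there is an integer $h\in[h_0,2h_0]$ with $|\sin h\theta|\ge c\min\{1,h_0|\sin\theta|\}$. Indeed, this bound holds for some $j\le h_0$, and $|\sin j\theta|\le|\sin h_0\theta|+|\sin(h_0+j)\theta|$. Let $C_2$ be a large constant.

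If $nd\le C_2$, take $h_0=\lfloor n/16\rfloor$ and the tuples $(k,k+h,k+2h,k+3h)$ for $0\le k<h$. Their determinants are comparable to the Vandermonde determinant of $w,\bar w,1/w,1/\bar w$ with $w=z^h$. This is comparable to $|\Im w|^2(1-|w|)^2|1-w^2|^2\ge c(\sigma_1\sigma_2\sigma)^2$.

If $nd>C_2$, then $\sigma_2=\sigma=1$. Take $h_0=\lfloor1/d\rfloor$ if $d<1/2$, and $h=1$ otherwise. Use the tuples $(k,k+h,n-1-k,n-1-k-h)$ for $0\le k<h$, and divide the two imaginary coordinates by $\sigma_1$. The diagonal $2\times2$ blocks then have determinants of modulus $|z|^{2k}|\Im z^h|/\sigma_1\ge c$. Moreover, $|z^j|+|\Im z^j|/\sigma_1\le C(1+jd)e^{-jd}$. So all entries are bounded, and the off-diagonal blocks, where $j\ge n/2$, are small if $C_2$ is large. The original determinants are thus at least $c\sigma_1^2$. This proves \eqref{density}.

Fix $\delta>0$. Let $\mathcal E$ be the event that the upper bounds in (a) hold with the factor $n^\delta$, that the numbers of zeros in (a) are at most $\ell$, and that $|P(\pm1)|\ge\nu n^{-\delta}$. It holds whp, by (a) and Lemma~\ref{smallball}. Write $t=t_s$. If $t\ge n^{-4\delta}$, we use $|\cZ_s|\le C\ell/s$. So let $t<n^{-4\delta}$, and let $\zeta\in\cZ_s$ with $\eta(\zeta)\le t$. On $\mathcal E$, Cauchy's estimate gives
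\[
|P(z)|+|P^*(z)|\le Cn^\delta ts^{-1/\alpha}\qquad\text{for }|z-\zeta|\le ts .
\]
Such points $z$ of the unit disc have $\sigma\ge cn^{-2\delta}$. Otherwise $z$ would be so close to $\pm1$ that $|P(z)|\ge\nu n^{-\delta}/2$. Hence $(\sigma_1\sigma_2\sigma)^{-2}\le Cn^{8\delta}(\sigma_1^{-2}+\sigma_2^{-2})$ at these points.

A fixed proportion of the disc $|z-\zeta|\le ts$ lies in
\[
\mathcal R=\{|z|<1:\ s/2\le d(z)\le3s,\ \sigma_1\ge ct,\ \sigma_2\ge ct\},
\]
and each point lies in at most $C\ell$ of these discs. Also $\int_{\mathcal R}(\sigma_1^{-2}+\sigma_2^{-2})\,d\mathrm{Area}\le Cs/t$. By \eqref{density} and Fubini's theorem,
\[
\E\big[\1_{\mathcal E}\,\#\{\zeta\in\cZ_s:\eta(\zeta)\le t\}\big]\le\frac{C\ell}{(ts)^2}\,(n^\delta t)^4\,n^{8\delta}\,\frac st=C\ell n^{12\delta}\,\frac ts .
\]
Markov's inequality and a union bound over the $O(\ell)$ values of $s$ give (d).
\end{proof}

\begin{lemma}\label{cross}
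Let $\psi_k=\sin(Y_k/\Lambda)$. Then $|P_\psi|\prec\sqrt n$ on the circle and, uniformly over all arcs $J$,
\[
\int_JP(e^{i\omega})\overline{P_\psi(e^{i\omega})}\,d\omega\prec\nu|J|^{1/2}+n|J|+1 .
\]
\end{lemma}

\begin{proof}
We may replace $Y_k$ by $Y_k^\circ$ and restrict frequencies and endpoints to a polynomially fine grid. Given the $\xi_j$ up to sign, the $\psi_k$ are then bounded, centred and $m$-dependent. Hoeffding's inequality on each residue class modulo $m+1$ shows that $\sum_kw_k\psi_k\prec\|w\|_2$, simultaneously for polynomially many deterministic vectors $w$. This gives the first claim.

Put $\chi(h)=\int_Je^{ih\omega}d\omega$, so that $|\chi(h)|\le|J|$ and $\sum_h|\chi(h)|^2=2\pi|J|$. The integral equals
\[
\sum_{i=0}^m\ \sum_{j:\,0\le j+i<n}b^\top\Phi^i\xi_j\sum_{k=0}^{n-1}\psi_k\,\chi(j+i-k).
\]
Fix $i$. By \eqref{sizes}, the terms with $j\le k\le j+m$ contribute $\prec(n+\nu)|J|$. The inner sum over $k<j$ is $\prec|J|^{1/2}$ and depends only on signs with index less than $j$. After truncating it at $n^\delta|J|^{1/2}$, the sum over $j$ is a martingale. By Azuma's inequality and \eqref{sizes} it is $\prec n^\delta\nu|J|^{1/2}$, and $\delta>0$ is arbitrary. The terms with $k>j+m$ depend only on signs with index greater than $j$, and they are treated in the same way in reversed time.
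\end{proof}

\begin{thebibliography}{99}
\bibitem[Beinert and Plonka(2015)]{BP} R.~Beinert and G.~Plonka. Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. \emph{J. Fourier Anal. Appl.}, 21:1169--1198, 2015.

\bibitem[Bendory et~al.(2017)]{BBE} T.~Bendory, R.~Beinert, and Y.~C. Eldar. Fourier phase retrieval: uniqueness and algorithms. arXiv:1705.09590, 2017.

\bibitem[Breidt et~al.(2001)]{BDT} F.~J. Breidt, R.~A. Davis, and A.~A. Trindade. Least absolute deviation estimation for all-pass time series models. \emph{Ann. Statist.}, 29:919--946, 2001.

\bibitem[Buerger(1959)]{Bu} M.~J. Buerger. \emph{Vector Space and Its Application in Crystal-Structure Investigation}. Wiley, New York, 1959.

\bibitem[Can et~al.(2010)]{CMS} S.~U. Can, T.~Mikosch, and G.~Samorodnitsky. Weak convergence of the function-indexed integrated periodogram for infinite variance processes. \emph{Bernoulli}, 16:995--1015, 2010.

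\bibitem[Davis and Resnick(1986)]{DR} R.~A. Davis and S.~Resnick. Limit theory for the sample covariance and correlation functions of moving averages. \emph{Ann. Statist.}, 14:533--558, 1986.

\bibitem[Donoho(1981)]{Do} D.~Donoho. On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, pages 565--608. Academic Press, New York, 1981.

\bibitem[Drapatz(2017)]{Dr} M.~Drapatz. Limit theorems for the sample mean and sample autocovariances of continuous time moving averages driven by heavy-tailed L\'evy noise. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 14:403--426, 2017.

\bibitem[Fasen-Hartmann and Mayer(2020)]{FM} V.~Fasen-Hartmann and C.~Mayer. A note on estimation of $\alpha$-stable CARMA processes sampled at low frequencies. arXiv:2009.04823, 2020.

\bibitem[Jaganathan et~al.(2013)]{JOH} K.~Jaganathan, S.~Oymak, and B.~Hassibi. Sparse phase retrieval: uniqueness guarantees and recovery algorithms. arXiv:1311.2745, 2013.

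\bibitem[Kl\"uppelberg and Mikosch(1996)]{KM} C.~Kl\"uppelberg and T.~Mikosch. The integrated periodogram for stable processes. \emph{Ann. Statist.}, 24:1855--1879, 1996.

\bibitem[Konyagin and Schlag(1999)]{KS} S.~V. Konyagin and W.~Schlag. Lower bounds for the absolute value of random polynomials on a neighborhood of the unit circle. \emph{Trans. Amer. Math. Soc.}, 351:4963--4980, 1999.

\bibitem[Ljungdahl and Podolskij(2020)]{LP} M.~M. Ljungdahl and M.~Podolskij. Multi-dimensional parameter estimation of heavy-tailed moving averages. arXiv:2007.15301, 2020.

\bibitem[Michelen and Sahasrabudhe(2020)]{MS} M.~Michelen and J.~Sahasrabudhe. Random polynomials: the closest roots to the unit circle. arXiv:2010.10869, 2020.

\bibitem[Mikosch et~al.(1995)]{MGKA} T.~Mikosch, T.~Gadrich, C.~Kl\"uppelberg, and R.~J. Adler. Parameter estimation for ARMA models with infinite variance innovations. \emph{Ann. Statist.}, 23:305--326, 1995.

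\bibitem[Resnick et~al.(1999)]{RSX} S.~Resnick, G.~Samorodnitsky, and F.~Xue. How misleading can sample ACFs of stable MAs be? (Very!). \emph{Ann. Appl. Probab.}, 9:797--817, 1999.
\end{thebibliography}
\end{document}
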